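# Substitution-Equivalence of Variable Shift SDDs: Algorithm and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Variable Shift Sentential Decision Diagram (VS-SDD) stores two Boolean functions only once if a shift of the variables turns one into the other. This is a special case of *substitution-equivalence*, that is, equality up to a permutation of the variables. We determine the complexity of the general relation. When vtrees are given as DAGs, so that the number of variables can be exponential in the input length, deciding substitution-equivalence of two VS-SDDs is PSPACE-complete. Hardness holds even for canonical VS-SDDs with a common vtree.

The upper bound comes from a new deterministic algorithm for ordinary SDDs, whose vtrees may differ. If the input has size $s$ and one function has rank at most $w$ over $\mathbb F_2$ along its vtree, the problem can be decided in time $s^{w^{O(1)}}$. It can also be decided in space polynomial in $w$, $\log s$ and the heights of the vtrees. In particular, substitution-equivalence of bounded-width SDDs and OBDDs is decidable in polynomial time.

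## 1 Introduction

Decision diagrams are succinct because they store repeated subfunctions once. In the Ordered Binary Decision Diagram (OBDD) and the Sentential Decision Diagram (SDD) [8], "repeated" means equal. Nakamura, Denzumi and Nishino [19] relaxed this condition. They call two functions *substitution-equivalent* if they differ by a permutation of the variables. Their VS-SDD shares such functions when the permutation is the shift between two isomorphic subtrees of the vtree. As a result, a function of $M$ variables can have a representation of size $O(\log M)$.

A shift is only one of $M!$ permutations. For example, take the vtree $((a,b),(c,d))$. The functions $a\wedge\neg b$ and $\neg c\wedge d$ are substitution-equivalent, but they receive different structures. Two copies of a large constraint can likewise look unrelated if they are compiled under different vtrees. If we knew the permutation, we could relabel one vtree and store the constraint once. This leads to our question: *how hard is it to decide whether two VS-SDDs are substitution-equivalent?*

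For a VS-SDD, the natural measure of cost is the compiled size rather than $M$. In this measure the permutation can be too long to write down. Even with time polynomial in $M$, dynamic programming along one vtree does not work directly, because the variables of a subtree can have exponentially many possible images.

The key idea is that these images are highly organized. We show that every set of variables across which the function has low rank consists of a *core* and some *petals*. A few variables determine the core and all possible petals. Moreover, two petals that look alike next to the core can be exchanged without changing the function. An algorithm may therefore choose among them arbitrarily.

We obtain the following results.

- Substitution-equivalence of VS-SDDs whose vtrees are given as DAGs is **PSPACE-complete** (Theorem 4). It is hard even for canonical VS-SDDs with a common vtree, for which plain equivalence amounts to comparing the diagrams.
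- Substitution-equivalence of SDDs is decidable in **polynomial time when one function has bounded rank along its vtree** (Theorem 3). The other SDD and its vtree are arbitrary.

The results are theoretical, and we have not optimized the exponents.

Sect. 2 discusses earlier work and Sect. 3 fixes notation. Sect. 4 states the theorems. Sect. 5 studies low-rank sets, Sect. 6 gives the algorithm, and Sect. 7 bounds its cost. Sect. 8 proves hardness and Sect. 9 concludes.

## 2 Related Works

Sharing under variable permutations appears in Sym-DDG [3] and, restricted to shifts, in VS-SDD [19]. Deciding whether a suitable permutation exists is known as Boolean isomorphism or Boolean matching. It has been studied for formulas [1] and decision trees [2], and OBDD-based methods are reviewed in [17]. Luks [16] solves it for truth tables in time $2^{O(M)}$. Thierauf [23] shows that for read-once branching programs it is not NP-complete unless the polynomial hierarchy collapses. Berkholz, Micun and Razgon [4] test equivalence of tree decision diagrams with different vtrees in polynomial time, but there the correspondence between variables is given. We know of no earlier polynomial-time isomorphism test even for OBDDs of constant width.

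The closest algorithmic results concern graphs of bounded rank-width. Grohe and Schweitzer [11] gave a polynomial-time isomorphism test, Grohe and Neuen [10] simplified and improved it, and Levet, Rombach and Sieger [14] parallelized it. Graphs correspond to a special case of our setting: if a graph has a rank decomposition of width $k$, then $\bigoplus_{\{x,y\}\in E}xy$ has rank at most $k+2$ along the same tree. Our exponent is worse in this case, but we handle polynomials of any degree, with exponentially many monomials.

We take from [10] the idea of fixing a few elements on both sides of a cut. Lemma 9 is an analogue of known descriptions of the low-rank cuts of a graph [5] and the small cuts of an integer-valued symmetric submodular function [21]. The rank of a Boolean function is not submodular, and our proof uses commuting matrices instead. The factorization behind it is a form of cross interpolation [20]. The tests in Sect. 7 follow techniques from polynomial identity testing [12, 22].

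Our hardness proof uses the AND and OR gadgets for tree isomorphism [13]. Lohrey, Maneth and Peternek [15] used such gadgets to prove PSPACE-hardness for trees given by non-linear grammars. Our contribution to this part is the encoding by small canonical VS-SDDs.

## 3 Preliminaries

Let $X$ be a set of $M$ variables. We identify a Boolean function $f$ over $X$ with its multilinear polynomial over $\mathbb F_2$. Spans are taken over the algebraic closure $\mathbb K$ of $\mathbb F_2$. The extension is needed only in proofs, and all computations take place in $\mathbb F_2$. The *conditioning* of $f$ on a partial Boolean assignment $a$ is written $f|_a$.

For $A\subseteq X$, let $V_A(f)$ be the span of the $f|_b$, where $b$ ranges over the assignments of $X\setminus A$. Substituting any elements of $\mathbb K$ for $X\setminus A$ in $f$ gives a member of $V_A(f)$. We omit $f$ when it is clear.

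The *rank* of $A$ is $r(A)=\dim V_A$. It is the rank of the truth table arranged as a matrix, with rows indexed by the assignments of $A$. Hence $r(A)=r(X\setminus A)$. For disjoint $A$ and $B$, a member of $V_{A\cup B}$ lies in both $V_A\otimes\mathbb K[B]$ and $\mathbb K[A]\otimes V_B$. Therefore

$$V_{A\cup B}\subseteq V_A\otimes V_B. \tag{1}$$

Taking complements gives

$$r(A\setminus B)\le r(A)\,r(B)\qquad\text{for }B\subseteq A. \tag{2}$$

A *vtree* is an ordered full binary tree whose leaves are the variables. We write $X_v$ for the variables below node $v$. An *SDD node* is a constant, a literal respecting its leaf, or a decomposition $\bigvee_i(p_i\wedge s_i)$ respecting an internal node $v$. The *primes* $p_i$ are SDD nodes in the left subtree of $v$, and they partition the assignments of that subtree. The *subs* $s_i$ are SDD nodes in the right subtree. The size of an SDD is its total number of prime–sub pairs.

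A *VS-SDD* [19] numbers the vtree nodes in preorder and labels its edges with differences of these numbers. Each function is represented by a *structure* together with an *offset*, which is the number of the respected node. The *identical vtree rule* permits sharing a structure only between isomorphic subtrees. The size $|\alpha|$ counts every structure once. Making one node for each reachable pair of a structure and an offset gives an SDD, called the *unfolding*.

A diagram is *compressed* if the subs of each decomposition are distinct. It is *trimmed* if it has no decomposition $\{(\top,s)\}$ or $\{(p,\top),(\neg p,\bot)\}$. Compressed and trimmed diagrams are canonical for a given vtree [8, 19].

## 4 Substitution-Equivalence and Rank

**Definition 1.** Functions $f$ and $g$ over $X$ are *substitution-equivalent* if renaming the variables of $f$ by some permutation $\pi$ gives $g$. We call $\pi$ an *isomorphism*.

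**Definition 2.** The *rank of $f$ along a vtree* is $\max_v r(X_v)$.

Cut-matrix rank is also used as a width measure for compilation in [9]. Our main technical result is as follows.

**Theorem 3.** *Let $f$ and $g$ be given by SDDs with possibly different vtrees of height at most $h$. Let $s$ be $M$ plus the sizes of the SDDs. Suppose we are given $w\ge2$ such that $f$ has rank at most $w$ along its vtree. Then substitution-equivalence can be decided deterministically*

1. *in time $s^{w^{O(1)}}$, with an isomorphism as output if one exists;*
2. *in space $(w+h+\log s)^{O(1)}$.*

For VS-SDDs we must specify how the vtree is written. If it is listed explicitly, the unfolding has polynomial size, and the problem lies in $\Sigma_2^p$: guess $\pi$ and check all assignments. However, an explicit vtree can be exponentially larger than the diagram.

A *DAG vtree* may store isomorphic subtrees once, just as the diagram does. Its variables are the leaves of the unfolded tree, named from left to right. This naming loses nothing, since substitution-equivalence does not depend on names. Offsets and edge labels are written in binary.

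**Theorem 4.** *Deciding substitution-equivalence of two VS-SDDs with DAG vtrees is PSPACE-complete. Hardness holds for compressed and trimmed VS-SDDs that have the same vtree and obey the identical vtree rule.*

The two theorems are linked by the fact that unfolding increases the size but leaves the rank small.

**Proposition 5.** *The function of a VS-SDD $\alpha$ has rank at most $2h|\alpha|+2$ along its vtree, where $h$ is the height of the vtree.*

*Proof.* Fix a vtree node $v$. Call a node of the unfolding an *entry* if it respects $v$ or a descendant of $v$, and is either the root or a prime or sub of a decomposition respecting a proper ancestor of $v$. At each proper ancestor, the decompositions have total size at most $|\alpha|$. Thus there are at most $2h|\alpha|+1$ entries.

Assign all variables outside $X_v$. Since primes are mutually exclusive, a decomposition equals $\sum_i p_is_i$. If it respects a proper ancestor of $v$, one factor of each product becomes constant. The other factor becomes constant, is an entry, or respects a lower proper ancestor of $v$. By induction, $V_{X_v}$ is contained in the span of the entries and the constant $1$. ∎

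The same argument covers the usual notions of width. Suppose that the primes and subs of an SDD always respect the children of the current node, and that at most $k$ SDD nodes respect each vtree node. Then the rank is at most $k+1$. An OBDD with at most $k$ subfunctions after each prefix of its order has rank at most $k$.

*Proof of membership in Theorem 4.* Let $n$ be the input length, and reject if the numbers of variables differ. The vtrees have height at most $n$, and the unfoldings have size $2^{O(n)}$. Any bit of an unfolded vtree or diagram can be computed in space $n^{O(1)}$ by following paths in the input DAGs. By Proposition 5 we may take $w=2n^2+2$. Theorem 3(2), with input bits recomputed on demand, then uses space $n^{O(1)}$. ∎

Sects. 5–7 prove Theorem 3. We assume $M\ge2$ and $f,g\ne0$. The zero function can be recognized by Lemma 14 below.

## 5 Properties of Low-Rank Sets

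### 5.1 Cores and petals

Let $S,T\subseteq X$ be disjoint. Let $f_{S,T}$ be the matrix with entries $f|_{a,b}$, where $a$ assigns $S$ and $b$ assigns $T$. Its entries are polynomials in the remaining variables. We write $\rho(S,T)$ for its rank over the field $\mathbb K(X)$. Thus $\rho(S,T)=\rho(T,S)$ and $\rho(A,X\setminus A)=r(A)$.

**Lemma 6.** *Let $S\subseteq A\subseteq X\setminus T$. Then $\rho(S,T)\le\rho(A,T)$. Equality holds if $\rho(S\cup\{x\},T)=\rho(S,T)$ for every $x\in A\setminus S$.*

*Proof.* Adding $x$ to $S$ replaces each row $u$ by

$$u|_{x=0}=u-x\,\partial_xu\qquad\text{and}\qquad u|_{x=1}=u+(1-x)\,\partial_xu .$$

These span the same space as $u$ and $\partial_xu$, which proves the inequality.

Under the additional hypothesis, the row space of $f_{S,T}$ contains $\partial_xu$ for every row $u$ and every $x\in A\setminus S$. By the product rule, it is closed under these derivations. It therefore contains every row of $f_{A,T}$. ∎

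**Definition 7.** A set $B$ is *tight* for $(S,T)$ if $S\subseteq B\subseteq X\setminus T$ and $r(B)=\rho(S,T)$.

**Lemma 8.**

1. *Every set $E$ is tight for some pair with $|S|,|T|<r(E)$.*
2. *A set $B$ with $S\subseteq B\subseteq X\setminus T$ is tight iff $\rho(S\cup I,T\cup J)=\rho(S,T)$ for all $I\subseteq B$ and $J\subseteq X\setminus B$ with $|I|,|J|\le1$.*
3. *The tight sets of a pair are closed under union and intersection.*

*Proof.* (1) We have $\rho(\emptyset,X\setminus E)=1$. By Lemma 6, we can add variables of $E$ to $S$ one at a time, increasing the rank each time, until $\rho(S,X\setminus E)=r(E)$. Then build $T\subseteq X\setminus E$ in the same way.

(2) Necessity follows from monotonicity. Conversely, Lemma 6 gives $\rho(B,T\cup J)=\rho(S,T)$ for each $J$. Applying it to the second argument gives $r(B)=\rho(S,T)$.

(3) By (2), tightness is a conjunction of constraints of the forms "$x\notin B$", "$y\in B$" and "$x\in B$ implies $y\in B$". Each is preserved by union and intersection. ∎

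Suppose that $(S,T)$ has a tight set. Its *core* is the least tight set $B$. A *petal* is a minimal nonempty set $P\subseteq X\setminus B$ such that $B\cup P$ is tight. By Lemma 8(3), distinct petals are disjoint, and the core together with any collection of petals is tight. By (2), every union of petals has rank at most $\rho(S,T)^2$.

For example, let $f=a\oplus b\oplus x_1y_1\oplus\dots\oplus x_my_m$, $S=\{a\}$ and $T=\{b\}$. Then $\rho(S,T)=2$, the core is $\{a\}$, and the petals are the sets $\{x_i,y_i\}$. There are $2^m$ tight sets.

We next associate matrices with differences of tight sets. Put $r=\rho(S,T)$. Choose a nonsingular $r\times r$ submatrix $K$ of $f_{S,T}$ and a point $z\in\mathbb K^{X\setminus(S\cup T)}$ at which $K(z)$ is invertible.

For a tight set $B$, form a row vector $\lambda_B$ from $f$ by setting $T$ to each of the $r$ chosen column assignments and setting $X\setminus(B\cup T)$ to $z$. Its entries lie in $V_B$. Setting $S$ to the chosen row assignments and $B\setminus S$ to $z$ turns $\lambda_B$ into $K(z)$. Hence the entries form a basis of $V_B$, and $f=\lambda_B\mu_B$ for a column vector $\mu_B$ of polynomials in $X\setminus B$.

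Suppose that $B$ and $B\cup P$ are tight, with $B\cap P=\emptyset$. By (1),

$$\lambda_{B\cup P}=\lambda_BN_P \tag{3}$$

for a matrix $N_P$ of polynomials in $P$. The substitution just used shows that $N_P=K(z)^{-1}K(x_P,z)$, where only the variables outside $P$ are set to $z$ in the second factor. So $N_P$ does not depend on $B$, and $N_P(z)$ is the identity.

If $B,P,P'$ are disjoint and $B$, $B\cup P$ and $B\cup P'$ are tight, then so is $B\cup P\cup P'$. Applying (3) in both orders gives

$$N_PN_{P'}=N_{P'}N_P. \tag{4}$$

**Lemma 9.** *Every set $E$ of rank $r$ is the union of the core and some petals of a pair $(S,T)$ with $|S|<r+r^2$, $|T|<r$ and $\rho(S,T)=r$.*

*Proof.* Take a pair $(S_0,T)$ for $E$ from Lemma 8(1). Choose a maximal chain of tight sets $B_0\subset\dots\subset B_m=E$ that starts at its core. Put $P_i=B_i\setminus B_{i-1}$ and $N_i=N_{P_i}$. For any tight set $A$, the set $(A\cap B_i)\cup B_{i-1}$ is tight. By maximality, $A$ contains either all of $P_i$ or none of it.

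Mark $i$ if the coefficient matrices of $N_i,\dots,N_m$ span a larger space than those of $N_{i+1},\dots,N_m$. At most $r^2$ indices are marked. Obtain $S$ from $S_0$ by adding one variable of each marked $P_i$. Then $\rho(S,T)=r$ by monotonicity, and the tight sets of $(S,T)$ are the previous tight sets that contain $S$. Let $B\subseteq E$ be the new core.

Suppose that $P_i\not\subseteq B$ and that $j>i$ is marked. The tight set $A=B_{i-1}\cup(B\cap B_{j-1})$ avoids $P_i$ and $P_j$. Both

$$A\cup P_i=B_i\cup(B\cap B_{j-1})\quad\text{and}\quad A\cup P_j=B_{i-1}\cup(B\cap B_j)$$

are tight. By (4), $N_i$ commutes with $N_j$. Since their variables are disjoint, it commutes with each coefficient matrix of $N_j$. By the choice of the marks, $N_i$ then commutes with every later matrix, marked or not.

Now consider $f=\lambda_{B_0}N_1\cdots N_m\mu_E$. Any collection of factors $N_i$ with $P_i\not\subseteq B$ can be moved to the right, next to $\mu_E$. Deleting the corresponding sets from $E$ therefore leaves a set of rank at most $r$, which is tight by monotonicity. In particular, $B\cup P_i$ is tight for each such $i$. No tight set splits $P_i$, so $P_i$ is a petal. ∎

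### 5.2 Exchanging petals

The next lemma turns a local resemblance between petals into a symmetry of the whole function.

**Lemma 10.** *Let $B$ be the core of a pair, and let $P\ne P'$ be petals. Let $\varphi:P\to P'$ be a bijection such that renaming by $\mathrm{id}_B\cup\varphi$ maps $V_{B\cup P}$ onto $V_{B\cup P'}$. Then $f$ is unchanged by the permutation that acts as $\varphi$ on $P$, as $\varphi^{-1}$ on $P'$, and as the identity elsewhere.*

*Proof.* Use $\varphi$ to index the arguments of $N=N_P$ and $N'=N_{P'}$ in the same way. By (3) and the hypothesis, $\lambda_BN(y)$ and $\lambda_BN'(y)$ are bases of one space. Hence $N'(y)=N(y)U$ for a constant invertible matrix $U$.

Choose $y_0$ such that $N(y_0)$ is the identity. Then $U=N'(y_0)$. By (4), $N(x)$ commutes with both $N'(y)$ and $U$, and thus with $N(y)$. Consequently

$$f=\lambda_B\,N(x)\,N(y)\,U\,\mu_{B\cup P\cup P'}$$

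is symmetric in the tuples $x$ and $y$. ∎

### 5.3 Decomposition into blocks

Passing to a petal may square the rank. The following lemma prevents this growth from accumulating in a recursion.

**Lemma 11.** *Suppose that $f$ has rank at most $w$ along its vtree. Every set $C$ with $|C|\ge2$ can be partitioned into $O(r(C))$ sets, each of rank at most $w^2$ and size at most $2|C|/3$.*

*Proof.* Choose $(S,T)$ for $C$ as in Lemma 8(1). We first show that

$$r(C\cap A)\le r(A)\qquad\text{whenever }A\cap T=\emptyset. \tag{5}$$

The space $V_{C\cap A}$ is spanned by the entries of $\lambda_C$ conditioned on assignments of $C\setminus A$. Each of these arises from $f$ by substituting constants outside $A$, which gives a member of $V_A$, and then substituting $z$ on $A\setminus C$. The last step is one fixed linear map. This proves (5).

Starting at the root of the vtree, repeatedly move to the child containing more variables of $C$. We reach a node $u$ with $|C|/3\le|C\cap X_u|\le2|C|/3$. Mark the root, $u$, and the leaves in $T$. Close this set under lowest common ancestors, and then also mark the children of its members. There are $O(|T|+1)$ marked nodes. The lowest common ancestor of any two incomparable marked nodes is marked, and so are its children.

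Group the variables by their lowest marked ancestor, counting a node as its own ancestor. By the preceding property, each nonempty group has the form $X_v$ or $X_v\setminus X_{v'}$ with $v'$ below $v$. Its rank is at most $w^2$ by (2). Every variable of $T$ forms its own group, and every group lies inside or outside $X_u$. By (5), the nonempty intersections of the groups with $C$ have the required properties. ∎

We now define a tree of *blocks* for $f$. Its root is $X$. For a block $C$ with $|C|\ge2$, partition $C$ into $E_1,\dots,E_k$ by Lemma 11, and decompose each $E_t$ by Lemma 9. The nonempty cores and the petals obtained in this way are the children of $C$.

Every block has rank at most $w^4$, so $k=O(w^4)$. The tree has depth $O(\log M)$ and fewer than $2M$ nodes.

Call a pair *small* if $|S|,|T|\le2w^4$ and $\rho(S,T)\le w^4$. All pairs used above are small. Let $\mathcal D$ consist of $X$ and the cores and petals of all small pairs **of $g$**. Then $|\mathcal D|\le M^{O(w^4)}$. Cores and petals are defined without reference to a vtree, so every isomorphism maps every block to a member of $\mathcal D$.

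## 6 Testing Substitution-Equivalence

The algorithm stores representative partial isomorphisms for each block.

**Definition 12.** An injection $\varphi:C\to X$ is *valid* if renaming by $\varphi$ maps $V_C(f)$ onto $V_{\varphi(C)}(g)$. Two valid injections on $C$ are *equivalent* if they have the same image and induce the same linear map on $V_C(f)$. A list of valid injections on $C$ is *complete* if, for every isomorphism $\pi$, it contains an injection equivalent to $\pi|_C$.

We use four elementary facts.

- **(F1)** Restrictions of isomorphisms are valid, and a valid injection on $X$ is an isomorphism. The latter holds because $V_X(f)=\mathbb Kf$ and both functions have coefficients in $\mathbb F_2$.
- **(F2)** Let $\pi$ be an isomorphism and $\pi'$ a permutation that agrees with it outside $C$. Then $\pi'$ is an isomorphism iff $\pi'|_C$ is valid and equivalent to $\pi|_C$. To see this, write $f=\sum_ju_jc_j$, where the $u_j$ form a basis of $V_C(f)$ and the $c_j$ are independent polynomials in $X\setminus C$.
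- **(F3)** If two injections on disjoint sets are equivalent to restrictions of the same isomorphism, then so is their union. This follows from (1).
- **(F4)** For a fixed image there are at most $2^{r(C)^2}$ equivalence classes, since the induced maps are defined over $\mathbb F_2$.

We compute a complete list $\mathcal L(C)$ for each block, from the leaves upward. For a singleton we list all valid injections. For an empty core we use the list containing only the empty map. Algorithm 1 handles the other blocks.

> **Algorithm 1.** Computing $\mathcal L(C)$ for $C=E_1\cup\dots\cup E_k$.
>
> For each $D\in\mathcal D$ with $|D|=|C|$, start with the list $\mathcal Q$ containing only the empty map, and perform rounds $t=1,\dots,k$.
>
> In round $t$, let $(S,T)$ be the pair of $E_t$, let $B$ be its core, and let $P_1,\dots,P_m$ be its petals in $E_t$. Consider all $\psi\in\mathcal Q$, $\varphi_0\in\mathcal L(B)$ and $T'$ such that $(\varphi_0(S),T')$ is a small pair of $g$ with core $\varphi_0(B)\subseteq D\setminus\operatorname{im}\psi$. For each such choice:
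>
> 1. Call a petal of this pair *available* if it lies in $D\setminus\operatorname{im}\psi$. Let $\mathcal N_i$ be the set of available petals $P'$ for which some $\varphi\in\mathcal L(P_i)$ has image $P'$ and makes $\varphi_0\cup\varphi$ valid.
> 2. Group the indices $i$ by the set $\mathcal N_i$. Give the $j$-th index of each group the $j$-th petal of its set. If this does not yield distinct petals $P'_1,\dots,P'_m$, discard the choice.
> 3. For each $i$, take the members of $\mathcal L(P_i)$ with image $P'_i$. Merge these lists along a balanced binary tree. A merge forms all unions of a member of each of two lists, and keeps one valid union from each equivalence class. For $m=0$ the result contains only the empty map.
> 4. For every $\varphi$ in the merged list, put $\psi\cup\varphi_0\cup\varphi$ into the new list $\mathcal Q$.
>
> Collect the valid members of the final lists $\mathcal Q$ over all $D$. Return one from each equivalence class.

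Step 2 tries only one of possibly exponentially many ways to assign the petals. The main point is that this loses nothing.

**Lemma 13.** *If the lists of the children of $C$ are complete, then so is $\mathcal L(C)$.*

*Proof.* Fix an isomorphism $\pi$ and consider $D=\pi(C)\in\mathcal D$. We prove that after each round, some isomorphism agrees with $\pi$ outside $C$ and extends a member of $\mathcal Q$. After round $k$, the lemma then follows from (F2).

The statement holds initially. Suppose that before round $t$ it holds for an isomorphism $\pi'$ and $\psi\in\mathcal Q$. By (F2) and the completeness of $\mathcal L(B)$, we may assume that $\pi'|_B=\varphi_0\in\mathcal L(B)$. Put $T'=\pi'(T)$. The algorithm considers the choice $(\psi,\varphi_0,T')$.

Call an isomorphism *suitable* if it agrees with $\pi$ outside $C$, extends $\psi\cup\varphi_0$, and maps $T$ to $T'$. Thus $\pi'$ is suitable. Every suitable isomorphism maps the $P_i$ to distinct available petals.

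**Claim.** *Let $\sigma$ be suitable, and let $\varphi$ be a bijection from $P_i$ to an available petal $P'\ne\sigma(P_i)$ such that $\varphi_0\cup\varphi$ is valid. Then composing $\sigma$ with an exchange of $\sigma(P_i)$ and $P'$ gives a suitable isomorphism.*

Indeed, $(\varphi_0\cup\varphi)\circ(\sigma|_{B\cup P_i})^{-1}$ is the identity on the core $\varphi_0(B)$ and satisfies the hypothesis of Lemma 10 for $g$. The resulting symmetry of $g$ moves only two available petals, so it preserves suitability. This proves the claim.

*Step 2 succeeds.* Suppose that any bijection $\varphi$ from $P_i$ to an available petal $P'$ makes $\varphi_0\cup\varphi$ valid. By the claim, some suitable isomorphism maps $P_i$ to $P'$. The completeness of $\mathcal L(P_i)$ and (F3) then give $P'\in\mathcal N_i$. Thus $\mathcal N_i$ would be the same if Step 1 ranged over all bijections.

It follows that any two sets $\mathcal N_i$ and $\mathcal N_j$ are equal or disjoint. For if $\varphi_i$ and $\varphi_j$ witness a common member, and $\varphi$ witnesses another member of $\mathcal N_i$, then $\varphi\varphi_i^{-1}\varphi_j$ witnesses that it also belongs to $\mathcal N_j$. The petals $\pi'(P_i)\in\mathcal N_i$ are distinct, so every group has enough petals. Hence Step 2 succeeds.

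*The selected petals can be realized.* For $i=1,\dots,m$ in turn, use the claim to make the current suitable isomorphism map $P_i$ to $P'_i$. This does not disturb an earlier index $j$, because $P'_j$ differs from both $P'_i$ and the current image of $P_i$. We obtain a suitable $\sigma$ with $\sigma(P_i)=P'_i$ for all $i$.

*A representative survives the merges.* Each initial list in Step 3 contains an injection equivalent to the corresponding restriction of $\sigma$. By (F3), so does each merged list. Let $\varphi$ be such a member of the final list. By (F2), replacing $\sigma$ on $P_1\cup\dots\cup P_m$ by $\varphi$ gives an isomorphism. It agrees with $\pi$ outside $C$ and extends $\psi\cup\varphi_0\cup\varphi$, as required. ∎

By Lemma 13 and (F1), $f$ and $g$ are substitution-equivalent iff $\mathcal L(X)$ is nonempty. Any member of this list is an isomorphism.

## 7 Implementation

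We describe a parallel implementation. Its total work gives the time bound of Theorem 3, and its parallel time gives the space bound. The SDDs are accessed through one routine, proved in the Appendix.

**Lemma 14.** *Consider $L$ polynomials, each a product of $d$ conditionings of $f$. A basis of their linear relations can be computed with work $(Ls^d)^{O(1)}$ and parallel time $(h+d+\log(Ls))^{O(1)}$. The same holds for $g$.*

**Cores, petals and blocks.** We need $\rho(S,T)$ only for sets of size at most $2w^4+1$, and only up to the threshold $w^4+1$. It suffices to test all minors of $f_{S,T}$ of order $d\le w^4+1$. There are $2^{w^{O(1)}}$ of them. Each is a sum of $d!$ products of conditionings, so Lemma 14 applies.

This yields the constraints of Lemma 8(2) for all small pairs of both functions. Reachability in the graph of implications gives the core, and the least tight set containing each variable if there is one. From these we obtain the petals. The pairs required by Lemmas 9 and 11 are found by trying all small pairs.

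**Validity and equivalence.** A *test set* for $C$ is a set $R(C)$ of assignments of $C$ such that evaluation on $R(C)$ is a bijection from $V_C(f)$ to $\mathbb K^{R(C)}$. It has size $r(C)$.

Let $C$ be a disjoint union of sets $C_i$ with known test sets, and put $R=\prod_iR(C_i)$. Evaluation on $R$ is a bijection on $W=\bigotimes_iV_{C_i}(f)$, which contains $V_C(f)$ by (1). The image of $V_C(f)$ is the annihilator of the linear relations among $(f|_a)_{a\in R}$. This gives three procedures. Here $\varphi a$ denotes the assignment $a$ transported by $\varphi$.

1. A maximal subset of $R$ for which the $f|_a$ are independent is a test set for $C$.
2. Let the injection $\varphi$ be a union of valid injections on the $C_i$. Both $V_C(f)$ and the pullback of $V_{\varphi(C)}(g)$ lie in $W$. Hence $\varphi$ is valid iff $(f|_a)_{a\in R}$ and $(g|_{\varphi a})_{a\in R}$ satisfy the same linear relations.
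3. Valid injections $\varphi,\varphi'$ with the same image are equivalent iff $g|_{\varphi a}=g|_{\varphi'a}$ for all $a\in R(C)$. This condition says that their inverse linear maps agree after evaluation on $R(C)$.

For a singleton, the same procedures work with $R=\{0,1\}$ and $W$ the space of all polynomials of degree at most one. Every other validity test in Algorithm 1 concerns a union of $O(w^4)$ valid injections, on sets of rank at most $w^4$. Thus $|R|\le2^{w^{O(1)}}$. Each call to Lemma 14 involves only one of the SDDs, so their vtrees need not be compatible.

*Proof of Theorem 3.* Correctness was shown in Sect. 6. By (F4), each list $\mathcal L(C)$ has at most $M^{O(w^4)}2^{w^8}$ members. Each pruned list in Step 3 has at most $2^{w^8}$ members, since its image is fixed and its domain is a union of petals. One round therefore multiplies $|\mathcal Q|$ by at most $s^{w^{O(1)}}$. There are $O(w^4)$ rounds per block and fewer than $2M$ blocks. The total work is $s^{w^{O(1)}}$, which proves (1).

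All blocks at one depth, and all choices within a round, can be processed simultaneously. There are $O(\log M)$ depths, $O(w^4)$ rounds per depth, and $O(\log M)$ merge levels per round. Apart from Lemma 14, we use only linear algebra over $\mathbb F_2$, reachability, sorting and counting, all of which are in NC [7, 18]. We obtain uniform circuits of size $s^{w^{O(1)}}$ and depth $(w+h+\log s)^{O(1)}$. Such circuits can be evaluated in space polynomial in their depth and the logarithm of their size [6]. This proves (2). ∎

## 8 Hardness

We reduce from the truth of a closed quantified Boolean formula $\Phi$. We assume that its variables $u_1,\dots,u_m$ are each quantified once and that negations occur only on variables.

We first build rooted full binary trees whose vertices carry sets of *marks* from $\{0,\dots,m+1\}$. Every vertex carries mark $0$. Tree isomorphisms must preserve marks but may exchange children. Let $[t,t']$ be the tree with a new root above $t$ and $t'$, in which the root of $t$ receives mark $m+1$. If none of the four original roots carries this mark, then $[t,t']\cong[\bar t,\bar t']$ iff $t\cong\bar t$ and $t'\cong\bar t'$.

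Let $\theta$ be a subformula, $a$ an assignment of the variables quantified above it, and $b\in\{0,1\}$. We define a tree $t_b(\theta,a)$ recursively. If $\theta$ is a literal on $u_j$, the tree is a single leaf, which carries mark $j$ iff $b=0$ or $a$ satisfies $\theta$.

Otherwise $(\theta,a)$ has two *operands*. For a connective, these are its two subformulas under $a$. For a quantifier, they are its body under the two extensions of $a$. Write $t_b^1$ and $t_b^2$ for their trees.

- For $\wedge$ and $\forall$, put $t_b(\theta,a)=[t_b^1,t_b^2]$.
- For $\vee$ and $\exists$, let $t_b(\theta,a)$ have a new root above $[t_0^1,t_b^2]$ and $[t_1^1,t_{1-b}^2]$.

**Lemma 15.** *We have $t_0(\theta,a)\cong t_1(\theta,a)$ iff $a$ satisfies $\theta$.*

*Proof.* We use induction. Literals and the cases $\wedge$ and $\forall$ are immediate. In the remaining cases we compare the unordered pairs

$$\bigl\{[t_0^1,t_0^2],\,[t_1^1,t_1^2]\bigr\}\quad\text{and}\quad\bigl\{[t_0^1,t_1^2],\,[t_1^1,t_0^2]\bigr\}.$$

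They match in the written order iff $t_0^2\cong t_1^2$. They match in the opposite order iff $t_0^1\cong t_1^1$. ∎

Without marks, $t_b(\theta,a)$ depends only on $\theta$. So the trees $t_0,t_1$ of $\Phi$ have a common ordered shape, which has a DAG of size $O(|\Phi|)$.

Take its leaves as variables, and add variables $y_1,\dots,y_{m+1}$. Our vtree has a right-linear tree on the $y_j$ as its left subtree and the common shape as its right subtree. We identify an assignment with its set of true variables. Define $f_b$ to have exactly the models

$$\{y_1,\dots,y_j\}\cup X_v,\qquad\text{where vertex $v$ carries mark $j$ in $t_b$}.$$

**Lemma 16.** *The functions $f_0$ and $f_1$ are substitution-equivalent iff $t_0\cong t_1$.*

*Proof.* A tree isomorphism, extended by the identity on the $y_j$, maps $f_0$ to $f_1$.

Conversely, the singleton models are exactly the leaves of the common shape. Thus an isomorphism from $f_0$ to $f_1$ permutes these leaves and preserves the number of $y$-variables in a model. For each $j$, it maps the sets $X_v$ with mark $j$ in $t_0$ onto those with mark $j$ in $t_1$. For $j=0$ these sets, ordered by inclusion, form the tree itself. We therefore obtain a tree isomorphism that preserves all marks. ∎

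A subtree can occur with exponentially many different markings. However, the placement of any one mark depends on at most three bits of context, and the $y$-variables select one mark at a time. This gives the following bound, proved in the Appendix.

**Lemma 17.** *Compressed and trimmed VS-SDDs for $f_0$ and $f_1$ that obey the identical vtree rule can be constructed in time polynomial in $|\Phi|$.*

Lemmas 15–17 complete the proof of Theorem 4. Whenever these instances have an isomorphism, they have one induced by exchanging children in the vtree. The problem thus remains PSPACE-hard if only such permutations are allowed.

## 9 Conclusion

Substitution-equivalence of VS-SDDs with DAG vtrees is PSPACE-complete. For ordinary SDDs it is decidable in polynomial time when one function has bounded rank along its vtree. Both upper bounds rest on decomposing low-rank sets into cores and petals, and on the fact that petals which look alike can be exchanged.

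We leave two questions open. The first is whether the exponent of $s$ in Theorem 3 can be made independent of $w$. The second is the complexity for DAG vtrees when the rank is constant, a case that our hardness proof does not cover.

## Appendix: Detailed Proofs

*Proof of Lemma 14.* The *gates* at a vtree node $v$ are the two constants and all SDD nodes that respect $v$ or a descendant. There are $O(s)$ gates. At a leaf $x$, they are among $0,1,x,1+x$. At an internal node, each gate is a known bilinear combination of gates at the two children: a decomposition respecting $v$ is $\sum_ip_is_i$, and any other gate is a gate of one child multiplied by $1$.

Conditioning changes only the polynomials at the leaves. For a product of $d$ conditionings, use $d$-tuples of gates, with the $i$-th gate conditioned as in the $i$-th factor. Doing this for all $L$ products gives a family of at most $L\cdot O(s)^d$ polynomials at each vtree node. At an internal node, each member is a known bilinear combination of members of the children's families. The family at the root includes the given products.

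From the leaves upward, we compute for each family a matrix whose rows are the images of its members under a linear map that is injective on their span. At a leaf we use the $d+1$ coefficients. At an internal node we take Kronecker products of the children's rows and form the required linear combinations. This map is injective because the two children have disjoint variables. We then retain a maximal independent set of columns, which preserves all relations and leaves at most as many columns as rows.

At the root, the relations among the relevant rows are the desired ones. There are at most $h+1$ levels, each involving matrices of dimension $(Ls^d)^{O(1)}$. Maximal independent sets of columns and kernel bases over $\mathbb F_2$ are computable in NC [7, 18]. The bounds follow. ∎

*Proof of Lemma 17.* Give each vertex of the common shape a *type*. The type consists of the subformula occurrence $\theta$ that created the vertex and, for $\vee$ and $\exists$, whether it is the new root or one of the two bracket roots. There are $O(|\Phi|)$ types. A type determines the ordered shape of the subtree and the types of the children. We identify functions on subtrees of the same type by the shift between them.

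Fix a mark $j$ and one of the trees $t_0,t_1$. For a vertex $v$, let $F_v$ be the function on $X_v$ whose models are the sets $X_{v'}$, where $v'$ lies in the subtree of $v$ and carries mark $j$. At most eight different functions $F_v$ occur for each type:

- For $j=0$, the type determines $F_v$.
- For $j=m+1$, we also need to know whether $v$ carries the mark.
- For $1\le j\le m$, induction shows that the placement of mark $j$ in $t_b(\theta,a)$ depends only on $\theta$, $b$, and the value of $u_j$ if $a$ assigns it. At a bracket root of an $\vee$ or $\exists$ gadget, two indices replace $b$.

Let $Z_v$ and $O_v$ state that the variables of $X_v$ are all false and all true, respectively. For a type $\tau$, let $\mathcal B_\tau$ be the Boolean algebra generated by these two functions and the possible $F_v$. Its size is bounded by an absolute constant.

If $v$ has children $\ell$ and $r$, then $Z_v=Z_\ell\wedge Z_r$, $O_v=O_\ell\wedge O_r$, and

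$$F_v=(F_\ell\wedge Z_r)\vee(Z_\ell\wedge F_r)\vee(c\wedge O_\ell\wedge O_r),$$

where the constant $c$ is true iff $v$ carries mark $j$. So each member of $\mathcal B_\tau$ is a Boolean combination of members of the children's algebras.

Conditioning such a function on the left variables gives a member of the right algebra. The result depends only on the atom of the left algebra that contains the assignment. Hence the primes of its compressed decomposition lie in the left algebra, and its subs lie in the right algebra. Trimming merely replaces a decomposition by one of its primes or subs.

It follows that each pair $(j,\tau)$ needs only constantly many structures, each of constant size. We construct them from the leaves upward, keeping a constant-size table that records which pairs of child atoms make up each atom. These structures are shared between isomorphic subtrees, as the identical vtree rule requires.

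Finally, consider the root of the vtree. Its subs are the distinct functions among *false* and the $m+2$ functions $F_v$ at the root of $t_b$, one for each mark. Equal subs are recognized by comparing their canonical diagrams. Each prime is a function of $y_1,\dots,y_{m+1}$ with at most $m+2$ models or at most $m+2$ non-models. Its canonical diagram on the right-linear subtree has size $O(m^2)$ and can be constructed from that list. All offsets and edge labels have $O(|\Phi|)$ bits, so the whole construction takes polynomial time. ∎
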